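# PROJECTION DYNAMICAL SYSTEMS FOR MONOTONE VARIATIONAL INEQUALITIES: HILBERT NORMS AND THE HÖLDER EXPONENT 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alber and Yao proposed a metric and a generalized projection dynamical system for monotone variational inequalities in uniformly convex and uniformly smooth Banach spaces, and left their convergence open. We solve this problem for a constant step and for monotone, locally β-Hölder operators that are strongly monotone on the constraint set. If the dimension is infinite or exceeds an absolute constant, then all trajectories of either system converge to the solution, for all such problems, if and only if the space is Hilbert and β > 1/3. At β = 1/3 there is a periodic trajectory in a finite-dimensional Euclidean space. We also give a modified system for spaces with modulus of convexity of power type q. Its trajectories converge exponentially when β > (q−1)/(q+1), and this exponent is sharp in the class of such spaces.

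*Key words and phrases:* Variational inequalities, Monotone operators, Metric and generalized projections, Gap functional, Periodic trajectories, Characterization of Hilbert spaces.

## 1. Introduction and Preliminaries

Throughout, $B$ is a real Banach space that is both uniformly convex and uniformly smooth. We write $\langle\phi,x\rangle$ for the value of $\phi\in B^*$ at $x\in B$. The normalized duality mapping $J:B\to B^*$ is the derivative of $\frac12\|x\|^2$. It is an odd, positively homogeneous, strictly monotone homeomorphism, and $J^*=J^{-1}$. We call $B$ a Hilbert space only if its given norm comes from an inner product.

We say that $B$ is *$q$-convex*, $q\ge2$, if its modulus of convexity satisfies $\delta_B(\varepsilon)\ge c\varepsilon^q$ for some $c>0$. In this case (see [1] and [2, (1.3)])

$$\langle Jx-Jy,x-y\rangle\ge c_R\|x-y\|^q,\qquad \|x\|,\|y\|\le R. \tag{1.1}$$

Hilbert spaces are 2-convex. The spaces $l^r$, $L^r$ and $W^r_m$ with $1<r<\infty$ are $\max\{2,r\}$-convex.

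Let $G\subset B$ be nonempty, closed and convex. The metric projection $P_G:B\to G$ and the generalized projection $\pi_G:B^*\to G$ are determined by the following inequalities [1]:

$$\langle J(x-P_Gx),z-P_Gx\rangle\le0,\qquad \langle\phi-J\pi_G\phi,z-\pi_G\phi\rangle\le0,\qquad\forall z\in G. \tag{1.2}$$

We consider the problem of finding $\bar x\in G$ such that

$$\langle A\bar x,z-\bar x\rangle\ge0,\qquad\forall z\in G. \tag{1.3}$$

For $0<\beta\le1$, let $\mathcal A_\beta$ be the class of pairs $(G,A)$ in which $A:B\to B^*$ is monotone, locally Hölder continuous with exponent $\beta$, and satisfies

$$\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2,\qquad\forall x,y\in G, \tag{1.4}$$

for some $\mu>0$. Such an operator is maximal monotone, and (1.3) has exactly one solution [6].

In Section 4 of [2], Alber and Yao associated with (1.3) the systems

$$\dot x+x=P_G(x-\alpha J^*Ax), \tag{1.5}$$

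$$\dot x+x=\pi_G(Jx-\alpha Ax). \tag{1.6}$$

They reported that they could not prove convergence, even assuming that trajectories exist. They allow $\alpha$ to depend on time; here $\alpha>0$ is constant.

A *trajectory* is a $C^1$ solution on $[0,\infty)$ with $x(0)\in G$. It remains in $G$, because $y=x+\dot x\in G$ and $x(t)=e^{-t}x(0)+\int_0^te^{s-t}y(s)\,ds$.

In a Hilbert space, (1.5) and (1.6) both become

$$\dot x+x=P_G(x-\alpha Ax). \tag{1.7}$$

This system goes back to Antipin [3] and Friesz et al. [9], and is also known as the projection neural network [19, 20]. If $A$ is a gradient, its potential is a Lyapunov functional. For nonpotential operators, the convergence theorems known to us assume that $A$ is differentiable or locally Lipschitz. They either restrict $\alpha$ by means of the Lipschitz constant, as in [12], or differentiate the gap functional of Fukushima [10] along the trajectory. Neither argument applies to a Hölder operator.

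Our main result shows exactly how much regularity, and which geometry, is needed.

**Theorem 1.1.** *There is an absolute constant $n_0$ with the following property. Let $n_0\le\dim B\le\infty$, $\alpha>0$ and $0<\beta\le1$. For each of the systems* (1.5) *and* (1.6), *the following assertions are equivalent:*

(i) *for every $(G,A)\in\mathcal A_\beta$, every trajectory converges weakly to $\bar x$;*

(ii) *for every $(G,A)\in\mathcal A_\beta$, every trajectory converges to $\bar x$ in norm at an exponential rate;*

(iii) *$B$ is a Hilbert space and $\beta>1/3$.*

In Section 2 we study a third extension of (1.7), the *shifted system*

$$\dot x=\pi_{G-x}(-\alpha Ax). \tag{1.8}$$

Its trajectories also remain in $G$. We prove their exponential convergence in $q$-convex spaces for $(G,A)\in\mathcal A_\beta$ with $\beta>(q-1)/(q+1)$, for every $\alpha>0$. The proof uses a commutator estimate modelled on the work of Constantin, E and Titi [7] on Onsager's conjecture. In a Hilbert space that estimate alone would require $\beta>1/2$. We reach $1/3$ by showing that monotonicity improves the regularity of $Ax(t)$ in time.

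Section 3 constructs periodic trajectories at the critical exponents. Section 4 shows that (1.5), in dimension at least three, and (1.6), in dimension at least two, fail for Lipschitz operators in every non-Hilbert space.

As in [2], we do not address existence of trajectories in infinite dimensions. All the counterexample trajectories lie in finite-dimensional subspaces. We do not determine the least possible $n_0$.

## 2. Shifted Dynamical System for Hölder Continuous Operators

In this section $B$ is $q$-convex and $p=q/(q-1)$. For $x\in B$ and $u\in B^*$, put

$$V(x,u)=\max_{z\in G}\Big\{\langle u,x-z\rangle-\frac12\|z-x\|^2\Big\},\qquad D(x,u)=\pi_{G-x}(-u).$$

The maximum is attained only at $z=x+d$, where $d=D(x,u)$. By (1.2),

$$\langle u+Jd,z-x-d\rangle\ge0,\qquad\forall z\in G. \tag{2.1}$$

If $x\in G$, the choice $z=x$ gives

$$V(x,u)-\frac12\|d\|^2=-\langle u+Jd,d\rangle\ge0. \tag{2.2}$$

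**Lemma 2.1.** *On every bounded subset of $B\times B^*$, the mapping $D$ is bounded and*

$$\|D(x,u)-D(x',u')\|^q\le C\big(\|u-u'\|_*^p+\|x-x'\|\big). \tag{2.3}$$

*The functional $V$ is continuously differentiable, with $V_x=u+JD(x,u)$ and $V_u=-D(x,u)$.*

*Proof.* Boundedness follows by comparing the maximizer with a fixed point of $G$. Let $d=D(x,u)$ and $d'=D(x',u')$. Adding the two inequalities (2.1) gives

$$\langle u-u'+Jd-Jd',\,x-x'+d-d'\rangle\le0.$$

By (1.1), $c\|d-d'\|^q\le\|u-u'\|_*\|d-d'\|+C\|x-x'\|$. Young's inequality now gives (2.3).

Let $f_z(x,u)$ be the expression maximized in the definition of $V$. The increment $V(x',u')-V(x,u)$ lies between the corresponding increments of $f_{x+d}$ and $f_{x'+d'}$. The derivative of $f_z$ is $(u+J(z-x),\,x-z)$, which is jointly continuous in $(x,u,z)$. Since $D$ is continuous, the last assertion follows. ∎

The next lemma says that a monotone Hölder operator is almost affine on a segment along which the monotonicity inequality is almost an equality.

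**Lemma 2.2.** *Let $A:B\to B^*$ be monotone, let $m=(a+b)/2$, and put $E=\langle Aa-Ab,a-b\rangle$. Suppose that $\|A(m+z)-Am\|_*\le L\|z\|^\beta$ for $\|z\|\le\ell_0$, and that $E\le\ell_0^{1+\beta}$. Then*

$$\Big\|\frac{Aa+Ab}2-Am\Big\|_*\le\Big(L+\frac14\Big)E^{\beta/(1+\beta)}.$$

*Proof.* Put $\phi=(Aa+Ab)/2$. Average the monotonicity inequalities for the pairs $(m+z,a)$ and $(m+z,b)$. The result is

$$\langle A(m+z)-\phi,z\rangle+E/4\ge0.$$

Hence $\langle\phi-Am,z\rangle\le E/4+L\ell^{1+\beta}$ whenever $\|z\|=\ell\le\ell_0$, and so $\|\phi-Am\|_*\le E/(4\ell)+L\ell^\beta$. Take $\ell=E^{1/(1+\beta)}$, or let $\ell\to0$ if $E=0$. ∎

**Theorem 2.3.** *Let $A:B\to B^*$ be monotone and locally $\beta$-Hölder, where*

$$\frac{q-1}{q+1}<\beta\le1, \tag{2.4}$$

*and let* (1.4) *hold with some $\mu\ge0$. Let $x$ be a $C^1$ solution of* (1.8) *on $[0,T_*)$ with $x(0)\in G$. Put $u=\alpha Ax$, $d=\dot x$ and $v=V(x,u)$. Then*

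$$v(t_2)-v(t_1)\le\int_{t_1}^{t_2}\big(\langle u+Jd,d\rangle-\alpha\mu\|d\|^2\big)\,dt,\qquad 0\le t_1<t_2<T_*. \tag{2.5}$$

*Proof.* Fix $T<T_*$. All increments below are sufficiently small, all $L^p$ and $L^q$ norms are taken over $t\in[0,T]$, and constants do not depend on the increments. Write

$$\Delta_rf(t)=f(t+r)-f(t),\qquad f_r(t)=\frac1r\int_0^rf(t+s)\,ds,$$

and put

$$E_r=\langle\Delta_ru,\Delta_rx\rangle\ge0,\qquad w(h)=\sup_{0<r\le h}\|\Delta_ru\|_{L^p},\qquad\omega(h)=h^{-1/p}w(h).$$

*Step 1. The averaged energy identity.* We have $\dot x_r=d_r=\Delta_rx/r$ and $\dot u_r=\Delta_ru/r$. Put $\tilde d=D(x_r,u_r)$. Lemma 2.1 gives

$$\frac d{dt}V(x_r,u_r)=\langle u_r+J\tilde d,d_r\rangle-\frac{E_r}{r^2}+R_r,\qquad R_r=\frac1r\langle\Delta_ru,d_r-\tilde d\rangle. \tag{2.6}$$

By (2.3),

$$\|\Delta_sd(t)\|^q\le C\big(s+\|\Delta_su(t)\|_*^p\big). \tag{2.7}$$

Compare each of $d_r(t)$ and $\tilde d(t)$ with $d(t)$. Using (2.3), (2.7) and Jensen's inequality, we get

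$$\|d_r(t)-\tilde d(t)\|^q\le C\Big(r+\frac1r\int_0^r\|\Delta_su(t)\|_*^p\,ds\Big).$$

Hölder's inequality then yields

$$\int_0^T|R_r|\,dt\le\frac Crw(r)\big(r+w(r)^p\big)^{1/q}=C\omega(r)\big(1+\omega(r)^p\big)^{1/q}. \tag{2.8}$$

The quantities $V(x_r,u_r)$ and $\langle u_r+J\tilde d,d_r\rangle$ are uniformly bounded. Integration of (2.6) therefore gives

$$\int_0^TE_r\,dt\le Cr^2\big(1+\omega(r)^p\big)=C\big(r^2+rw(r)^p\big). \tag{2.9}$$

*Step 2. Second differences.* A finite piece of the trajectory is compact. Thus $A$ has one Hölder constant on all balls of some fixed radius centered on that piece.

Apply Lemma 2.2 to $\alpha A$ and the points $x(t)$ and $x(t+2r)$. Their midpoint differs from $x(t+r)$ by $\frac12\Delta_r^2x(t)$. Hence

$$\|\Delta_r^2u\|_*\le CE_{2r}^{\beta/(1+\beta)}+C\|\Delta_r^2x\|^\beta. \tag{2.10}$$

Let $r\le h$. Note that $\|\Delta_r^2x(t)\|\le\int_0^{2r}\|\Delta_sd(t)\|\,ds$. From (2.9) and (2.7) we obtain

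$$\int_0^TE_{2r}\,dt\le Ch^2\big(1+\omega(2h)\big)^p,\qquad\|\Delta_r^2x\|_{L^q}\le Ch^{1+1/q}\big(1+\omega(2h)\big)^{p/q}.$$

Since $p\beta/(1+\beta)\le1$ and $p\beta\le q$, Jensen's inequality and (2.10) imply

$$\|\Delta_r^2u\|_{L^p}\le C\big(h^{2\beta/(1+\beta)}+h^{\beta(1+1/q)}\big)\big(1+\omega(2h)\big).$$

Each of the two exponents of $h$ exceeds $1/p$ precisely when $\beta>(q-1)/(q+1)$. Consequently, for some $\sigma>0$,

$$\|\Delta_r^2u\|_{L^p}\le Ch^{1/p+\sigma}\big(1+\omega(2h)\big),\qquad r\le h. \tag{2.11}$$

*Step 3. Passage to the limit.* The identity $2\Delta_ru=\Delta_{2r}u-\Delta_r^2u$ and (2.11) give

$$\omega(h)\le\big(2^{-1/q}+Ch^\sigma\big)\,\omega(2h)+Ch^\sigma.$$

It follows that $\omega(2^{-k})\to0$. By (2.8), $R_r\to0$ in $L^1(0,T)$ along $r=2^{-k}$.

Moreover, $E_r/r^2\ge\alpha\mu\|d_r\|^2$, and $x_r,u_r,d_r,\tilde d$ converge uniformly to $x,u,d,d$, respectively. Integrate (2.6) over $[t_1,t_2]\subset[0,T]$ and let $k\to\infty$. ∎

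**Theorem 2.4.** *Let $B$ be $q$-convex, let $(G,A)\in\mathcal A_\beta$ with $\beta$ as in* (2.4), *and let $\alpha>0$. Put $\kappa=\min\{1,2\alpha\mu\}$ and $\theta=\min\{1,\alpha\mu\}$. Then every trajectory of* (1.8) *satisfies*

$$\|x(t)-\bar x\|^2\le\frac{2v(0)}{\theta\alpha\mu}e^{-\kappa t},\qquad\|\dot x(t)\|^2\le2v(0)e^{-\kappa t}.$$

*If $\dim B<\infty$, a trajectory starts from every point of $G$.*

*Proof.* By (2.2), the integrand in (2.5) equals $-(v-\frac12\|d\|^2)-\alpha\mu\|d\|^2$, which is at most $-\kappa v$. Since $v$ is continuous, $v(t)\le v(0)e^{-\kappa t}$. The second estimate now follows from (2.2).

For the first estimate, insert $z=x+\theta(\bar x-x)$ into the definition of $V$. By (1.3) and (1.4),

$$v\ge\theta\alpha\langle Ax,x-\bar x\rangle-\frac{\theta^2}2\|x-\bar x\|^2\ge\frac{\theta\alpha\mu}2\|x-\bar x\|^2.$$

In finite dimensions Peano's theorem gives a local solution. The bound for $\dot x$, which also holds for local solutions, allows it to be continued indefinitely. ∎

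In a Hilbert space, (2.5) is also useful without strong monotonicity.

**Theorem 2.5.** *Let $B$ be a Hilbert space, and let $A$ be monotone and locally $\beta$-Hölder with $1/3<\beta\le1$. Suppose that* (1.3) *has a solution. Then every trajectory of* (1.7) *has the following properties:*

(i) *$\|x(t)-\bar x\|$ has a finite limit for every solution $\bar x$;*

(ii) *the means $m(t)=t^{-1}\int_0^tx(s)\,ds$ converge weakly to a solution;*

(iii) *$x(t)\to\bar x$ in norm if the solution $\bar x$ is $\psi$-uniformly degenerate in the sense of* [2], *that is, if $\langle Ax,x-\bar x\rangle\ge\psi(\|x-\bar x\|)$ on $G$, where $\psi$ is increasing and positive on $(0,\infty)$ and $\psi(0)=0$.*

*Proof.* For $z\in G$, inequality (2.1) gives $\langle d,x-z\rangle\le-\langle u,x-z\rangle-\langle u+d,d\rangle$. By (2.5), the nonnegative function $L_z=v+\frac12\|x-z\|^2$ therefore satisfies

$$L_z(t_2)+\alpha\int_{t_1}^{t_2}\langle Ax,x-z\rangle\,dt\le L_z(t_1). \tag{2.12}$$

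If $z$ is a solution, the integrand is nonnegative. Then both $L_z$ and $v$ are nonincreasing, which proves (i). Together with the finiteness of the integral over $[0,\infty)$, this proves (iii).

By monotonicity and (2.12), $\langle Az,m(t)-z\rangle\le L_z(0)/(\alpha t)$ for every $z\in G$. Minty's lemma shows that all weak accumulation points of the bounded curve $m(t)$ are solutions. If $z_1$ and $z_2$ are two of them, then $\langle x(t),z_1-z_2\rangle$ has a limit by (i). This limit equals both $\langle z_1,z_1-z_2\rangle$ and $\langle z_2,z_1-z_2\rangle$, so $z_1=z_2$. ∎

## 3. Periodic Trajectories for the Critical Exponent

In this section $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $\mathbb C$ is identified with $\mathbb R^2$. For two arguments $s,t$ of a $2\pi$-periodic function, we put $h=s-t$ and assume, without loss of generality, that $|h|\le\pi$.

A pair of continuous curves $\Phi,\Psi:\mathbb R\to\mathbb R^N$ will be called *admissible* if both curves change sign under translation by $\pi$ and

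$$\Big|\langle\Psi(t),\Phi(s)\rangle-1+\frac2\pi|h|\Big|\le\frac{|h|}{30}. \tag{3.1}$$

Part (i) of the next lemma is a periodic, spherical version of the quasi-helices of Kahane [16]. The idea of using one coordinate for widely separated scales also appears in Assouad's embedding theorem [4].

**Lemma 3.1.** (i) *For some $N$ there is an admissible pair with $\Psi=\Phi$. For this pair, $|\Phi|=1$ and $\Phi$ is $\frac12$-Hölder.*

(ii) *Let $q\ge2$ and $p=q/(q-1)$. For some $N$ there is an admissible pair in which $\Phi$ is $\frac1q$-Hölder and $\Psi$ is $\frac1p$-Hölder.*

*Proof.* For odd $k\ge1$ put $c_k=8/(\pi k)^2$. Then $\sum c_k\cos kh=1-\frac2\pi|h|$.

Fix a small $\delta>0$ and put $\varrho=1+\delta$. For $j\ge0$, let $I_j$ be the set of odd integers in $[\varrho^j,\varrho^{j+1})$. We omit all indices for which $I_j$ is empty. Put

$$\lambda_j=\min I_j,\qquad a_j=\Big(\sum_{k\in I_j}c_k\Big)^{1/2}.$$

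Then $\sum a_j^2=1$ and $a_j^2\le2\varrho^{-j}$. For $k\in I_j$ we have $|\cos\lambda_jh-\cos kh|\le\min\{2,\delta k^2h^2\}$. Therefore

$$\Big|\sum_ja_j^2\cos\lambda_jh-1+\frac2\pi|h|\Big|\le\int_0^\infty\min\{2r^{-2},\delta h^2\}\,dr\le3\sqrt\delta\,|h|. \tag{3.2}$$

Let $M$ be a large integer, to be chosen after $\delta$. Put $\iota(j)=j$ for $j<M$, and $\iota(j)=M+(j\bmod M)$ for $j\ge M$. With $\tau=\frac12-\frac1q$, define

$$F_\pm(t)=\sum_ja_j\lambda_j^{\pm\tau}e^{i\lambda_jt}\,\mathbf e_{\iota(j)}\in\mathbb C^{2M},$$

where $\mathbf e_0,\dots,\mathbf e_{2M-1}$ is the standard basis.

Let $\sum'$ denote summation over $j\ne l$ with $\iota(j)=\iota(l)$. For such indices, $j,l\ge M$ and $|j-l|\ge M$. We claim that

$$\sum{}'\varrho^{-j/p-l/q}\min\{1,\lambda_j|h|\}\min\{1,\lambda_l|h|\}\le C_{\delta,q}\,\varrho^{-M/(2q)}|h|. \tag{3.3}$$

Indeed, define the real number $j_h$ by $\varrho^{j_h}=1/|h|$. Each term is at most $4|h|\varrho^{-(|j-j_h|+|l-j_h|)/q}$, and $|j-j_h|+|l-j_h|\ge M$. Half of the exponent gives the factor $\varrho^{-M/(2q)}$, and the other half is summable over $j$ and $l$.

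(i) Take $q=2$ and $F=F_+=F_-$. Expand $|F(s)-F(t)|^2$, and apply (3.2) to the diagonal terms and (3.3) to the mixed terms. For large $M$,

$$\Big|\frac12|F(s)-F(t)|^2-\frac2\pi|h|\Big|\le4\sqrt\delta\,|h|.$$

The part of $F$ in the first $M$ coordinates has constant length. For large $M$, the remaining part has length at most $\sum_{j\ge M}a_j\le\delta$. Hence

$$\big||F|^2-1\big|\le\delta^2,\qquad\big||F(s)|-|F(t)|\big|\le2\delta|F(s)-F(t)|.$$

Put $\Phi=F/|F|$. The identity

$$|F(s)||F(t)|\,|\Phi(s)-\Phi(t)|^2=|F(s)-F(t)|^2-\big(|F(s)|-|F(t)|\big)^2$$

gives (3.1) when $\delta$ is small. Finally, $\Phi(t+\pi)=-\Phi(t)$ because all the $\lambda_j$ are odd.

(ii) We have

$$\langle F_-(t),F_+(s)\rangle=\sum_ja_j^2\cos\lambda_jh+\sum{}'c_{jl}\cos(\lambda_ls-\lambda_jt),$$

where $0\le c_{jl}\le C\varrho^{-j/p-l/q}$. For large $M$, the two frequencies in each mixed term differ by a factor of at least two. Put $k_{jl}=\lambda_l-\lambda_j$ and $\theta_{jl}=\lambda_l/k_{jl}$, so that $|\theta_{jl}|\le2$. Define

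$$f_1(t)=\sum{}'c_{jl}(1-\theta_{jl})\cos k_{jl}t,\qquad f_2(s)=\sum{}'c_{jl}\theta_{jl}\cos k_{jl}s.$$

These functions are $\pi$-periodic and tend uniformly to zero as $M\to\infty$.

After $f_1(t)+f_2(s)$ is subtracted, the mixed term with indices $j,l$ becomes $c_{jl}\operatorname{Re}(e^{ik_{jl}t}\Theta)$, where

$$\Theta=e^{i\lambda_lh}-e^{ik_{jl}h}+(1-\theta_{jl})(e^{ik_{jl}h}-1)=i\lambda_l\int_0^he^{i\lambda_lr}(1-e^{-i\lambda_jr})\,dr.$$

The first expression gives $|\Theta|\le\min\{8,2\lambda_j|h|\}$. The second gives $|\Theta|\le\min\{2\lambda_l|h|,\lambda_j\lambda_lh^2\}$. Thus (3.3) bounds the sum of these remainders. Now put

$$\Psi(t)=\big(F_-(t),-f_1(t)e^{it},-e^{it}\big),\qquad\Phi(s)=\big(F_+(s),e^{is},f_2(s)e^{is}\big).$$

Then

$$\langle\Psi(t),\Phi(s)\rangle=\langle F_-(t),F_+(s)\rangle-\big(f_1(t)+f_2(s)\big)\cos h.$$

Since $1-\cos h\le|h|$, this pair is admissible for small $\delta$ and large $M$.

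It remains to check regularity. Suppose that the $k$th group of terms of a trigonometric series has frequencies $O(\varrho^k)$ and total absolute coefficient $O(\varrho^{-\kappa k})$, where $0<\kappa<1$. Then the increments of the series are at most

$$C\sum_k\varrho^{-\kappa k}\min\{1,\varrho^k|h|\}\le C|h|^\kappa.$$

This applies to $F_+$ with $\kappa=1/q$ and to $F_-$ with $\kappa=1/p$. Grouping terms by $k=\max\{j,l\}$, it applies to $f_2$ with $\kappa=1/q$. It also applies to $f_1$ with $\kappa=1/p$: for $j<l=k$ we have $|1-\theta_{jl}|\le4\varrho^{j-k}$, so these terms have total coefficient $O(\varrho^{-k})$. ∎

We shall prescribe an operator on a curve and then extend it to the whole space. The following lemma adapts Fitzpatrick's function [8] and the averaging construction of Bauschke and Wang [5].

**Lemma 3.2.** *Let $m\ge2$ and $c>0$. Let $\{(x_i,w_i)\}$ be a nonempty bounded family in $\mathbb R^n\times\mathbb R^n$ such that*

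$$\langle w_i-w_j,x_i-x_j\rangle\ge c|w_i-w_j|^m,\qquad\forall i,j.$$

*Then there is a monotone, globally $\frac1{m-1}$-Hölder mapping $W:\mathbb R^n\to\mathbb R^n$ with $Wx_i=w_i$ for all $i$.*

*Proof.* Consider the finite convex function

$$f(a,b)=\sup_i\big\{\langle w_i,a\rangle+\langle b,x_i\rangle-\langle w_i,x_i\rangle+c|b-w_i|^m\big\}.$$

By the hypothesis, the supremum at $(x_j,w_j)$ is attained for $i=j$. Hence $(w_j,x_j)\in\partial f(x_j,w_j)$.

Below, $\Delta$ denotes the difference of two values of a quantity. By the inequality

$$\frac{|b|^m+|b'|^m}2\ge\Big|\frac{b+b'}2\Big|^m+\Big|\frac{b-b'}2\Big|^m,$$

the value of $f$ at the midpoint of two points lies at least $2^{-m}c|\Delta b|^m$ below the average of its values at those points. Applying the subgradient inequality at both points, we find that subgradients $(a^*,b^*)\in\partial f(a,b)$ satisfy

$$\langle\Delta a^*,\Delta a\rangle+\langle\Delta b^*,\Delta b\rangle\ge c_1|\Delta b|^m. \tag{3.4}$$

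Let $g$ be the inverse of the mapping $b\mapsto|b|^{m-2}b$. The same argument gives $\langle\Delta g(e),\Delta e\rangle\ge c_2|\Delta g(e)|^m$.

For fixed $x$, the operator

$$(e,b)\mapsto\partial f(x+e,b)+(g(e)-b,\ e-x)$$

is maximal monotone. It is coercive by (3.4) and the identity $\langle g(e),e\rangle=|e|^{m/(m-1)}$. It therefore has a zero, that is,

$$(b-g(e),\ x-e)\in\partial f(x+e,b).$$

Put $w=b-\frac12g(e)$. For any two such triples $(x,e,b)$, inequality (3.4) gives

$$2\langle\Delta w,\Delta x\rangle\ge c_1|\Delta b|^m+\langle\Delta g(e),\Delta e\rangle\ge c_3|\Delta w|^m.$$

Thus $w=Wx$ is determined by $x$, and $W$ is monotone and $\frac1{m-1}$-Hölder. For $x=x_j$ we may take $e=0$ and $b=w_j$, so $Wx_j=w_j$. ∎

Given an admissible pair, define curves in $\mathbb R^2\times\mathbb R^N$ by

$$\gamma(t)=\Big(e^{it},\ \frac12\int_{t-\pi}^t\Phi(r)\,dr\Big),\qquad u(t)=\big(e^{it},\,-6\Psi(t)\big).$$

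Then $\gamma'(t)=(ie^{it},\Phi(t))$.

**Lemma 3.3.** *These curves satisfy*

$$\langle u(t),\gamma'(t)\rangle=-6,\qquad\langle u(t),\gamma'(s)-\gamma'(t)\rangle\ge2|h|. \tag{3.5}$$

*If $\Psi$ is $\frac1p$-Hölder, there is an operator $A_0=\mu I+W$ with $A_0\gamma(t)=u(t)$ for all $t$, where $\mu>0$ and $W$ is monotone and $\frac1{2p-1}$-Hölder.*

*Proof.* The equality follows from (3.1) with $h=0$. The second expression in (3.5) is at least $-|h|+6(\frac2\pi-\frac1{30})|h|\ge2|h|$. Next,

$$\langle u(s)-u(t),\gamma(s)-\gamma(t)\rangle=|e^{is}-e^{it}|^2-6\int_t^s\langle\Psi(s)-\Psi(t),\Phi(r)\rangle\,dr.$$

When (3.1) is inserted into the integral, the principal terms cancel and the error is at most $h^2/30$. Therefore

$$\langle u(s)-u(t),\gamma(s)-\gamma(t)\rangle\ge\Big(\frac4{\pi^2}-\frac15\Big)h^2\ge\frac{h^2}5.$$

Since $\gamma$ is Lipschitz, for small $\mu>0$ the curve $w=u-\mu\gamma$ satisfies

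$$\langle w(s)-w(t),\gamma(s)-\gamma(t)\rangle\ge\frac{h^2}{10}\ge c|w(s)-w(t)|^{2p}.$$

Apply Lemma 3.2 with $m=2p$. ∎

**Theorem 3.4.** *There exist an integer $n_0\ge3$, a compact convex set $G\subset\mathbb R^{n_0}$ and a strongly monotone operator $A:\mathbb R^{n_0}\to\mathbb R^{n_0}$ with the following properties:*

(i) *$|Ax-Ay|\le C(|x-y|+|x-y|^{1/3})$ for all $x,y$;*

(ii) *one nonconstant periodic curve is a trajectory of* (1.7) *for every $\alpha\ge1$.*

*Proof.* Use the pair from Lemma 3.1(i), and take $A_0$ from Lemma 3.3 with $p=2$. Put $y=\gamma+4\gamma'$, and let $G$ be the convex hull of the closed curve $y$.

Since $|\Phi|=1$, we have $\langle u(t),\gamma(s)-\gamma(t)\rangle\ge-7|h|$. With (3.5), this gives

$$\langle u(t),y(s)-y(t)\rangle\ge|h|. \tag{3.6}$$

The length of $\gamma'$ is constant, so

$$\langle\gamma'(t),\gamma'(s)-\gamma'(t)\rangle=-\frac12|\gamma'(s)-\gamma'(t)|^2\ge-C|h|.$$

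Consequently $\langle4\gamma'(t),y(s)-y(t)\rangle\ge-K|h|$ for some $K>0$. Put $A=KA_0$. For $\alpha\ge1$ we obtain

$$\langle\alpha A\gamma(t)+4\gamma'(t),\,z-y(t)\rangle\ge0,$$

first for $z=y(s)$ and then for all $z\in G$. By (1.2), $P_G(\gamma-\alpha A\gamma)=y$. Hence $x(t)=\gamma(4t)$ solves (1.7). It lies in $G$, because $x(t)=\int_0^\infty e^{-r}y(4t-4r)\,dr$. ∎

The exponent in Theorem 2.4 cannot be improved for any $q$, even without constraints.

**Theorem 3.5.** *For every $q\ge2$ there exist a finite-dimensional smooth $q$-convex space $B$ and a strongly monotone, locally $\frac{q-1}{q+1}$-Hölder operator $A:B\to B^*$ such that*

$$\dot x=-\alpha J^*Ax \tag{3.7}$$

*has a nonconstant periodic trajectory for every $\alpha>0$.*

*Proof.* Use the pair from Lemma 3.1(ii), and let $A=A_0$. Note that $\frac1{2p-1}=\frac{q-1}{q+1}$. It remains to choose the norm.

Put $\nu=-u/|u|$ and $z=\gamma'-r\nu$, where $r>0$. The curve $\nu$ is $\frac12$-Hölder and $z$ is $\frac1q$-Hölder. For small $r$, (3.5) gives

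$$\langle\nu(t),z(t)-z(s)\rangle\ge c_1|h|-\frac r2|\nu(t)-\nu(s)|^2\ge c_2|z(t)-z(s)|^q.$$

Hence the curve $z$ lies in the compact, convex, symmetric set

$$U_0=\{x:\ \langle\nu(t),x-z(t)\rangle+c_2|x-z(t)|^q\le0\ \text{ for all }t\}.$$

At the midpoint of $x,x'\in U_0$, every constraint has slack at least $2^{-q}c_2|x-x'|^q$. The constraints are uniformly Lipschitz on bounded sets, so $U_0$ contains a ball of radius $c|x-x'|^q$ around that midpoint. The Euclidean ball of radius $r$ has the same property, and therefore so does

$$U=U_0+\{x:|x|\le r\}.$$

Every boundary point of $U$ lies in a Euclidean ball contained in $U$. Thus $U$ is the unit ball of a smooth $q$-convex norm.

The point $\gamma'(t)=z(t)+r\nu(t)$ maximizes $\langle\nu(t),\cdot\rangle$ on $U$. In view of (3.5), $J\gamma'=-u/6$. Hence $x(t)=\gamma(6\alpha t)$ solves (3.7). ∎

**Remark 3.6.** In these examples $V$ is continuously differentiable and $A$ is strongly monotone, yet $V(x,\alpha Ax)$ is periodic along the trajectory. The curve $Ax(t)$ is too rough for the formal chain rule. This resembles Whitney's function that is not constant on an arc of critical points [18].

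**Remark 3.7.** By (3.6), the curve in Theorem 3.4 also satisfies $\dot x+x\in\operatorname{Argmin}_{z\in G}\langle Ax,z\rangle$. This is the best response, or continuous Frank–Wolfe, system, studied for smooth monotone operators in [13, 14]. It too can have a periodic trajectory for a continuous strongly monotone operator.

## 4. Metric and Generalized Projection Systems for Non-Hilbert Norms

In this section $G$ will be a two-dimensional subspace of $B$. We identify $G$ and $G^*$ with $\mathbb R^2$, and denote their pairing by a dot. Let $R$ be the rotation through $\pi/2$, and put $n_\theta=(\cos\theta,\sin\theta)$. Fix a bounded linear projection $\Pi:B\to G$, with adjoint $\Pi^*:G^*\to B^*$.

We use the theorem of James [15] that a normed space of dimension at least three is an inner product space if Birkhoff orthogonality is additive on the left. In a smooth space, this additivity means that $\langle Jx,e\rangle=\langle Jy,e\rangle=0$ always implies $\langle J(x+y),e\rangle=0$.

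**Theorem 4.1.** *Suppose that $B$ is not a Hilbert space and $\dim B\ge3$. Then there is a pair $(G,A)\in\mathcal A_1$, with $G$ a two-dimensional subspace and $\bar x=0$, that has the following property. For every $\alpha>0$, trajectories of* (1.5) *exist from each point of $G\setminus\{0\}$, and all of them tend to infinity.*

*Proof.* *Step 1. Choice of $G$.* By James's theorem, there are $x,y,e$ with

$$\langle Jx,e\rangle=\langle Jy,e\rangle=0\ne\langle J(x+y),e\rangle.$$

Let $X$ be a three-dimensional subspace containing them, and put $Z=\{z\in X:\langle Jz,e\rangle=0\}$. By strict convexity, every line in $X$ parallel to $e$ meets $Z$ exactly once. If $Z$ contained a two-dimensional subspace, it would therefore coincide with that subspace. This is impossible, since $x,y\in Z$ and $x+y\notin Z$.

Put $G=\operatorname{span}\{x,e\}$. Choose a nonzero $k_0\in X$ such that $Jk_0$ vanishes on $G$; for instance, take $k_0=z-P_Gz$ with $z\in X\setminus G$. The plane spanned by $x$ and $k_0$ is not contained in $Z$. Hence there are nonzero multiples $d$ of $x$ and $k$ of $k_0$ such that

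$$\langle Jd,e\rangle=0,\qquad Jk|_G=0,\qquad\langle J(d+k),e\rangle\ne0. \tag{4.1}$$

*Step 2. Two functionals with the same restriction to $G$.* The mapping $Q=P_GJ^*:B^*\to G$ is continuous, odd and positively homogeneous. On $G$, system (1.5) reads $\dot x=\alpha Q(-Ax)$. We have

$$\langle\phi,Q\phi\rangle>0\quad\text{if }\ \phi|_G\ne0. \tag{4.2}$$

Indeed, write $J^*\phi=Q\phi+m$, where $Jm|_G=0$. Then $Q\phi\ne0$, and strict monotonicity gives $\langle\phi,Q\phi\rangle=\langle J(Q\phi+m)-Jm,Q\phi\rangle>0$.

Let $\phi_1=J(d+k)$, so that $Q\phi_1=d$. After rescaling $d$ and $k$, we may assume that $\phi_1|_G=Rn_{\theta_0}$ for some $\theta_0$. The duality mapping of $G$ is onto, so there is $g\in G$ such that $\phi_2=Jg$ has the same restriction to $G$. Then $Q\phi_2=g$. By (4.1), $\langle Jg,e\rangle\ne0$, so $g$ is not parallel to $d$.

*Step 3. An expanding spiral.* The functionals $\zeta_i=\phi_i-\Pi^*Rn_{\theta_0}$ vanish on $G$. For a smooth $2\pi$-periodic function $\chi$ with values in $[0,1]$, put

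$$\phi(\theta)=\Pi^*Rn_\theta+(1-\chi(\theta))\zeta_1+\chi(\theta)\zeta_2,\qquad I(\chi)=\int_0^{2\pi}\frac{n_\theta\cdot Q\phi(\theta)}{Rn_\theta\cdot Q\phi(\theta)}\,d\theta.$$

The denominator is positive by (4.2). By Step 2, the integrands for $\chi\equiv0$ and $\chi\equiv1$ differ at $\theta_0$. Their difference therefore has one sign on some interval around $\theta_0$. If $\chi$ approximates the indicator of this interval, dominated convergence gives $I(\chi)\ne I(0)$. We can thus fix $\chi$ with $I(\chi)\ne0$. Let $\sigma$ be the sign of $I(\chi)$.

For $x=rn_\theta\in G$, put $A_0x=-\sigma r\phi(\theta)$. Along nonzero solutions of $\dot x=\alpha Q(-A_0x)$, the angular velocity is bounded away from zero and has sign $\sigma$. Moreover, $d\log r/d\theta$ is the integrand of $I(\chi)$. Every revolution therefore multiplies $r$ by $e^{|I(\chi)|}>1$.

Replace $A_0x$ by $A_0x+\varepsilon\Pi^*x$. By continuity of $Q$, for small $\varepsilon>0$ the angular velocity is still bounded away from zero, and the multiplier is still greater than one.

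*Step 4. Extension to $B$.* We have $A_0x=-\sigma\Pi^*Rx+c_1(x)\zeta_1+c_2(x)\zeta_2$, where $c_1$ and $c_2$ are Lipschitz functions on $G$. For $z\in B$, define

$$Az=A_0\Pi z+\varepsilon\Pi^*\Pi z+K\sum_{i=1}^2\langle\zeta_i,z\rangle\zeta_i.$$

This operator is Lipschitz. For $w=z-z'$ and large $K$,

$$\langle Az-Az',w\rangle\ge\varepsilon|\Pi w|^2-C|\Pi w|\sum_i|\langle\zeta_i,w\rangle|+K\sum_i\langle\zeta_i,w\rangle^2\ge\frac\varepsilon2|\Pi w|^2.$$

Thus $(G,A)\in\mathcal A_1$, and $A0=0$. The term containing $K$ vanishes on $G$. The vector field on $G$ is continuous and bounded by $C|x|$, so solutions exist globally and nonzero solutions never reach zero. Step 3 completes the proof. ∎

For the generalized projection system, an affine operator suffices.

**Theorem 4.2.** *Suppose that $B$ is not a Hilbert space, and let $\alpha>0$. Then there is a pair $(G,A)\in\mathcal A_1$, with $G$ a two-dimensional subspace and $A$ affine, for which some trajectory of* (1.6) *does not converge to $\bar x$.*

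*Proof.* The parallelogram law fails in $B$, so some two-dimensional subspace $G$ is not Euclidean. By (1.2), $\pi_G\phi$ is obtained by applying the inverse duality mapping of $G$ to $\phi|_G$. An operator $A:G\to G^*$ extends to $B$ as $\Pi^*A\Pi$. We may therefore assume that $B=G=\mathbb R^2$ and, after scaling $A$, that $\alpha=1$.

*Step 1. An auxiliary closed curve.* The equation

$$\xi'=J^*R\xi \tag{4.3}$$

preserves $\|R\xi\|_*$, because $R\xi'\cdot\xi'=0$. Put $K=\{\xi:\|R\xi\|_*\le1\}$. On $\partial K$ we have $R\xi\cdot\xi'=1$, so the radius vector sweeps out area at rate $1/2$. Hence all solutions on $\partial K$ are time shifts of one solution $\gamma$, whose period is $T=2\operatorname{area}K$.

The function $j(\theta)=J^*n_\theta$ has bounded variation over a period. Indeed, it is the product of the Lipschitz function $\|n_\theta\|_*$ and a monotone parametrization of the unit circle of $B$. It follows that $\gamma'$ also has bounded variation.

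Since $R\xi\cdot\eta=\det(\xi,\eta)$, equation (4.3) is unaffected by coordinate changes of determinant one. Choose coordinates in which

$$\int_0^T\gamma'\otimes\gamma'\,ds=mI,\qquad m>0.$$

This is a normalization of the kind used in [17].

Let $L$ be the Euclidean length of $\partial K$. The Cauchy–Schwarz inequality gives $2m\ge L^2/T$, and the isoperimetric inequality gives $L^2\ge2\pi T$. The support function of $K$ is $\eta\mapsto\|R\eta\|$, so Cauchy's formula gives $L=\int_0^{2\pi}\|n_\theta\|\,d\theta$. As the norm is not Euclidean, $\|n_\theta\|$ is not constant. Hence

$$\frac m\pi\int_0^{2\pi}\|n_\theta\|^2\,d\theta>\frac m\pi\cdot\frac{L^2}{2\pi}\ge\frac{L^4}{4\pi^2T}\ge T. \tag{4.4}$$

*Step 2. Choice of the solution.* For a continuous mapping $b:\mathbb R^2\to\mathbb R^2$, define the Stieltjes integral

$$\Lambda_b(z)=-\int_0^Tb(z+\gamma(s))\cdot d\gamma'(s).$$

For smooth $b$, it equals $\int_0^TDb(z+\gamma)\gamma'\cdot\gamma'\,ds$. In that case the divergence theorem gives

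$$\int_{|z|\le r}\Lambda_b(z)\,dz=r\int_0^T\!\!\int_0^{2\pi}\big(b(rn_\theta+\gamma)\cdot\gamma'\big)(n_\theta\cdot\gamma')\,d\theta\,ds.$$

By locally uniform approximation, this identity also holds for $b=J$. Divide it by $\pi r^2$ and let $r\to\infty$. By homogeneity of $J$, the limit is the left-hand side of (4.4). Thus $\Lambda_J(\bar x)>T$ for some $\bar x$.

Choose $\varepsilon>0$ so small that $b(x)=Jx-\varepsilon(x-\bar x)$ still satisfies

$$\Lambda_b(\bar x)>T. \tag{4.5}$$

For $\eta>0$, put

$$Ax=\varepsilon(x-\bar x)-\eta^{-1}R(x-\bar x).$$

This operator is affine and strongly monotone, and $A\bar x=0$. In the variables $\xi=x-\bar x$ and $s=t/\eta$, system (1.6) becomes

$$\xi'=J^*\big(R\xi+\eta b(x)\big)-\eta x. \tag{4.6}$$

Its right-hand side is continuous and has linear growth, so global solutions exist.

*Step 3. Growth during one revolution.* Given $\delta>0$, choose a smooth, compactly supported $\tilde b$ with $|\tilde b-b|\le\delta$ on $\bar x+2K$. Put

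$$v=R\xi+\eta\tilde b(\bar x+\xi),\qquad H(\xi)=\frac12\|v\|_*^2.$$

We claim that, if first $\delta$ and then $\eta$ are small enough, every solution of (4.6) satisfies

$$H(\xi(s_0))=\frac12\quad\Longrightarrow\quad H(\xi(s_0+T))>\frac12. \tag{4.7}$$

Fix $\delta$, and consider solutions with $H(\xi(s_0))=\frac12$. By the Arzelà–Ascoli theorem and (4.6), their distance in $C^1[s_0,s_0+T]$ from the set of time shifts of $\gamma$ tends uniformly to zero as $\eta\to0$. In particular, for small $\eta$, the polar angle $\vartheta(s)$ of $v$ increases at a rate bounded below, and by less than $4\pi$ in total.

Write $J^*v=\xi'+\eta x+e$. The vector $e$ is the difference of the values of $J^*$ at $v$ and at a point within distance $\eta\delta$ of $v$. By homogeneity,

$$|e(s)|\le C\eta\delta+C\operatorname{Var}\big(j;[\vartheta(s)-C\eta\delta,\ \vartheta(s)+C\eta\delta]\big).$$

Changing the variable from $s$ to $\vartheta$ and applying Fubini's theorem, we get

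$$\int_{s_0}^{s_0+T}|e|\,ds\le C\eta\delta.$$

Here $C$ is independent of $\delta$, provided that $\eta$ is small enough in terms of $\delta$.

Since $R\xi'\cdot\xi'=0$, we have

$$\frac{dH}{ds}=v'\cdot J^*v=\eta R\xi'\cdot x+\eta D\tilde b(x)\xi'\cdot\xi'+\eta^2D\tilde b(x)\xi'\cdot x+v'\cdot e.$$

Also $\int_0^TR\gamma'\cdot(\bar x+\gamma)\,ds=-T$ and $|\Lambda_{\tilde b}(\bar x)-\Lambda_b(\bar x)|\le C\delta$. Integration therefore gives

$$\frac{H(\xi(s_0+T))-H(\xi(s_0))}\eta\ge\Lambda_b(\bar x)-T-C\delta-o(1),\qquad\eta\to0.$$

In view of (4.5), this proves (4.7).

Finally, take $\eta$ so small that also $H(0)<\frac12$, and start a trajectory on the level $H=\frac12$. If it converged to $\bar x$, there would be a last time at which $H=\frac12$, and after that time $H<\frac12$. This contradicts (4.7). ∎

*Proof of Theorem 1.1.* Take $n_0$ from Theorem 3.4. In a Hilbert space, the systems (1.5), (1.6) and (1.8) coincide. Thus Theorem 2.4 with $q=2$ shows that (iii) implies (ii). Clearly (ii) implies (i).

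Suppose that (iii) fails. If $B$ is not a Hilbert space, apply Theorem 4.1 or Theorem 4.2, noting that $\mathcal A_1\subset\mathcal A_\beta$. If $B$ is a Hilbert space and $\beta\le1/3$, place the example of Theorem 3.4 in an $n_0$-dimensional subspace. Extend its operator by the identity on the orthogonal complement, and divide it by $\alpha$.

In each case we obtain a trajectory that lies in a finite-dimensional subspace and does not converge to $\bar x$. Hence it does not converge weakly to $\bar x$, and (i) fails. ∎

**Remark 4.3.** Remark 4.11 of [2] also asks about convergence of the tangent cone systems of Giuffrè, Idone and Pia [11],

$$\dot x=P_{T_G(x)}(-J^*Ax),\qquad\dot x=\pi_{T_G(x)}(-Ax).$$

When $G$ is a subspace, the first of them is (1.5) with $\alpha=1$, so Theorem 4.1 applies to it. When $G=B$, both reduce to (3.7), as does (1.8), so Theorems 2.4 and 3.5 apply. In particular, continuity and strong monotonicity of $A$ do not guarantee convergence for either system.
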